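# THE EXACT STATISTICAL QUERY EXPONENT OF MOTIF FINDING FROM $k$ SEED SEQUENCES

Claude

*Autonomous unpublished manuscript*

Sample-driven motif finders build starting patterns from a few seed sequences and let the other sequences vote. Liu, Ma and Wang proved that this method succeeds in the VM model when the motif is long enough. We determine how far the method can be improved. Let the sequences have length $m$, let the mutation rate be $\frac34-\epsilon$, and let the motif have length $\lceil\beta\ln m\rceil$. Here $\epsilon$ and $\beta$ are fixed, and $\beta$ is large enough for the consensus itself to locate its copies. We consider algorithms that read a fixed number $k$ of sequences, compute without limit, and see the other sequences only through averages with an error tolerance between $m^{-o(1)}$ and $\epsilon/3$. We prove that $m^{q_k+o(1)}$ such queries are necessary and sufficient, where $q_k$ is given by an optimization over one column of the motif. The lower bound uses no hardness conjecture. For small $\epsilon$ and $k\ge1$, the exponent changes abruptly at $\beta\sim 27/(128k\epsilon^4)$: it is bounded above this value and of order $\epsilon^{-2}$ below it. In particular, as $\epsilon\to0$, the motif length required in the analysis of Selecting One Voting can be divided by $16/3$, and no one-seed algorithm in this model with $m^{1+o(1)}$ queries does better.

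## 1. INTRODUCTION

In the planted motif problem, each of $n$ random DNA sequences of length $m$ contains a mutated copy of an unknown consensus $c$ of length $L$, and the task is to find $c$. Pevzner and Sze [1] introduced the problem as a benchmark for the discovery of regulatory sites. In their VM model, the letters of each copy mutate independently. We write the mutation rate as $\frac34-\epsilon$.

Many algorithms for the problem try a large number of starting patterns. Pattern-driven algorithms choose them without looking at the input. Sample-driven algorithms take them from a few sequences [2, 3], and extended sample-driven algorithms also try neighbors of these patterns [4, 5]. Selecting $k$ Voting, due to Liu, Ma and Wang [2], forms about $m^k$ patterns from $k$ sequences. For each pattern, it selects the closest substring of every sequence and takes a vote in each column. Their guarantee requires $L>\frac{9}{8\epsilon^2\delta^2}\ln\frac{3m}{\epsilon}$, where $\frac14+\delta$ is the per-letter accuracy of the consensus of $k$ copies. For $k=1$ we have $\delta=\epsilon$. They ask for many patterns and a long motif, and their paper does not show that either is needed.

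Fu, Fu and Xue [6] later gave faster algorithms for small mutation rates. The lower bounds we know concern other questions: when random patterns outscore the motif [7, 8], the approximation ratio of one particular sampling scheme [9], and worst-case instances [10]. In a related Gaussian model, Romanov, Bendory and Ordentlich [11] found a threshold for sample complexity. They also observed that aligning two noisy copies takes a much stronger signal than aligning one copy with the truth.

We use the statistical queries of Kearns [12], which Feldman et al. [13] applied to planted problems. Ordinary statistical queries do not describe sample-driven algorithms, because those algorithms read individual sequences. We therefore give the algorithm $k$ sequences in full. The closest earlier model is that of $k$-wise queries, for which Feldman and Ghazi [14] proved a hierarchy using affine subspaces. Our formula is a conditional form of the information bottleneck [15], which goes back to Wyner and to Ahlswede and Körner (see [16]). For $k=0$, our main lemma is essentially the classical bound on the size of the image of a set under a channel [16, 17]. The new difficulty is that the seeds contain copies of $c$ at hidden positions, and a single query can be fitted to many candidate alignments at once.

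This paper makes three contributions. In all of them $\epsilon$, $k$ and $\beta$ are fixed, $L=\lceil\beta\ln m\rceil$, and condition (1) below holds. First, we define an exponent $q_k$ and prove that $m^{q_k-o(1)}$ queries of tolerance $m^{-o(1)}$ are necessary. We also prove a version that involves no tolerance: in a polynomially shorter list of patterns computed from the seeds, every pattern almost always selects a wrong substring. Second, we give a Pooled Voting algorithm that attains the exponent. We also show that, for one seed and $m^{1+o(1)}$ queries, the candidate list of Selecting One Voting already contains $c$ down to the best possible motif length. Third, we compute $q_k$ to leading order as $\epsilon\to0$, on both sides of its threshold. These results count queries, not running time.

## 2. PROBABILITY MODELS

### 2.1. The VM Model

Let $\Sigma$ be the four-letter alphabet. Put $W(u|v)=\frac14+\epsilon$ if $u=v$ and $W(u|v)=\frac14-\frac\epsilon3$ otherwise, where $0<\epsilon<\frac34$. For $c,x\in\Sigma^L$, put $W_c(x)=\prod_iW(x[i]\,|\,c[i])$. A sequence has $M=m-L+1$ *windows* of length $L$, and we write $[M]=\{1,\dots,M\}$.

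The consensus $c$ is uniform in $\Sigma^L$. Given $c$, the input sequences are independent with law $\mathcal P_c$, defined as follows. Draw a sequence from the uniform law $\mathcal U$ on $\Sigma^m$, and overwrite a uniformly chosen window with a sample from $W_c$.

We take $L=\lceil\beta\ln m\rceil$ and let $m\to\infty$ with $\epsilon,\beta,k$ fixed. Thus $e^{o(L)}=m^{o(1)}$. Entropy $H$, mutual information $I$ and divergence $D$ use natural logarithms.

To describe one column, let $C$ be a uniform letter. Given $C$, let $X,Y_1,Y_2,\dots$ be independent with law $W(\cdot|C)$. Write $Y=(Y_1,\dots,Y_k)$ and
$$\kappa=H(X|C),\qquad I_j=I(X;Y_1,\dots,Y_j),\qquad I_\infty=I(X;C)=\ln4-\kappa .$$
Then $0=I_0\le I_1\le\dots\le I_\infty$. In terms of binary divergence, $I_1=D(\frac14+\frac43\epsilon^2\|\frac14)$ and $I_\infty=D(\frac14+\epsilon\|\frac14)$. Throughout the paper we assume
$$\beta I_\infty>1. \tag{1}$$

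Condition (1) lets $c$ locate its own copies. Fix $\epsilon'\in[\frac78\epsilon,\epsilon)$ with $\beta D(\frac14+\epsilon'\|\frac14)>1$. For $t\in\Sigma^L$, let $B(t)$ be the set of strings that agree with $t$ in at least $(\frac14+\epsilon')L$ places. The *density* of a set $B\subseteq\Sigma^L$ is $|B|/4^L$. By the Chernoff–Hoeffding bound,
$$B(t)\text{ has density }o(1/m),\qquad W_t(B(t))=1-o(1). \tag{2}$$

### 2.2. Seeded Algorithms

We call $s_1,\dots,s_k$ the *seeds*. The value $k=0$ is allowed.

**Definition 2.1.** A *selector* is a possibly randomized map from $\Sigma^m$ to $[M]$. Its *hit rate* is the probability that it returns the planted position of a fresh sequence drawn from $\mathcal P_c$.

The first step of the voting algorithm, which picks the window closest to a starting pattern, is a selector. So is picking the best window for a profile.

**Definition 2.2.** A *$k$-seeded algorithm with tolerance $\tau$* receives the seeds and may use random coins and unlimited computation. It adaptively makes *queries* $\phi:\Sigma^m\to[0,1]$. A *legal answer* to $\phi$ is any number within $\tau$ of $E_{\mathcal P_c}\phi$.

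One voting operation estimates $4L$ letter frequencies, so it takes $4L$ queries. The average distance of a candidate to the sequences takes one query after scaling. Hence a round of Selecting $k$ Voting has this form, with sample averages as answers. The same holds when progressive filtering, repeated voting and local search [2] are added. As usual for statistical queries, an algorithm must work for all legal answers.

### 2.3. The Exponent

A *hint* is a finite-valued random variable $S$ such that, given $C$, the letter $X$ is independent of $(Y,S)$. It represents information about a column that the algorithm will guess. A hint is *adequate* if $\beta I(X;Y,S)\ge1$. By (1), the hint $S=C$ is adequate.

**Definition 2.3.** Put
$$F_k(S)=\sum_{j=0}^k(1-\beta I_j)+\beta I(C;S\,|\,X,Y). \tag{3}$$
Let $f_k$ be the infimum of $F_k(S)$ over adequate hints, and let $q_k=\max\{0,f_k\}$.

The chain rule gives $\sum_{j=0}^kI_j=(k+1)\ln4-H(X,Y)=(k+1)I_\infty-I(C;X,Y)$. Therefore
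$$F_k(S)=\beta I(C;X,Y,S)-(k+1)(\beta I_\infty-1). \tag{4}$$
Since $I(X;S|C,Y)=0$, we also have
$$I(C;S|X,Y)=I(C;S|Y)-I(X;S|Y). \tag{5}$$

**Lemma 2.1.** *Let $K=\beta\ln4/(\beta I_\infty-1)$.*

*(a) $f_0\ge f_1\ge f_2\ge\cdots$.*

*(b) If $0\le\xi\le\beta I_\infty-1$ and a hint satisfies $\beta I(X;Y,S)\ge1-\xi$, then $F_k(S)\ge f_k-K\xi$.*

*(c) The value $f_k$ is unchanged if we require $\beta I(X;Y,S)>1$.*

**Proof.** (a) Take an adequate hint, and add $Y_{k+1}$ independently of $(X,Y,S)$ given $C$. The hint remains adequate. The mutual information in (4) grows by
$$H(Y_{k+1}|X,Y,S)-\kappa\le H(Y_{k+1}|Y,S)-\kappa=I_\infty-I(X;Y,S)\le I_\infty-1/\beta .$$
Hence $F_{k+1}(S)\le F_k(S)$.

(b), (c) Using an independent coin, let $S'=(S,C)$ with probability $p$ and $S'=(S,*)$ otherwise. Then
$$\beta I(X;Y,S')=(1-p)\beta I(X;Y,S)+p\beta I_\infty\ge1-\xi+p(\beta I_\infty-1).$$
By (4), $F_k(S')\le F_k(S)+p\beta\ln4$. For (b), take $p=\xi/(\beta I_\infty-1)$. For (c), take $\xi=0$ and let $p\to0$. □

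The *type* of a tuple of strings of length $L$ is the empirical distribution of its columns. We write $H_V$ for entropy under a type $V$. We use two standard facts [16]. Over a fixed alphabet there are $L^{O(1)}$ types. For a given string $z$, at most $e^{LH_V(Y|Z)}$ strings $y$ give $(y,z)$ the type $V$.

## 3. LOWER BOUNDS

We will see that a selector or a query is useful only if an associated set of density about $1/m$ catches a noticeable fraction of the copies of $c$. The main work is to bound the probability that a set chosen from the seeds does so.

### 3.1. Counting Alignments

An *alignment* is a tuple $h\in[M]^k$ of positions, one in each seed. Let $y(h)=(y_1,\dots,y_k)$ be its windows. For $J\subseteq[k]$, write $Y_J=(Y_a)_{a\in J}$ and $\bar J=[k]\setminus J$. The next lemma uses the high-moment method for upper tails of subgraph counts [18].

**Lemma 3.1.** *Fix a finite alphabet $\mathcal Z$. With probability $1-m^{-\omega(1)}$, the following holds for every $z\in\mathcal Z^L$ and every type $V$. The number of alignments $h$ for which $(y(h),z)$ has type $V$ is at most $3(4L^3)^kG_V$, where*
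$$G_V=\max_{J\subseteq[k]}\ m^{|J|}\,4^{-|J|L}\,e^{LH_V(Y_J|Y_{\bar J},Z)} .$$

**Proof.** Condition on the planted positions and the planted copies. All other letters are independent and uniform. Fix $z$ and $V$, let $T$ be the number in question, and put $r=L^2$. Then $ET^r$ is the sum, over $h^1,\dots,h^r$, of the probability that all these alignments are counted.

Fix $h^1,\dots,h^{t-1}$ with $t\le r$. Call a position of seed $a$ *old* if its window overlaps the planted window or a window at one of $h^1_a,\dots,h^{t-1}_a$. Each seed has at most $2L^3$ old positions. Given $h^t$, let $J$ be the set of seeds in which its position is not old. At most $(2L^3)^km^{|J|}$ choices of $h^t$ have a given $J$.

Reveal all letters outside the $|J|$ new windows. This decides whether $h^1,\dots,h^{t-1}$ are counted, and it fixes the other windows of $h^t$. The new windows are still uniform. So $h^t$ is counted with conditional probability at most $4^{-|J|L}e^{LH_V(Y_J|Y_{\bar J},Z)}$.

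Summing over $h^t$ and using induction gives $ET^r\le((4L^3)^kG_V)^r$. By Markov's inequality, the stated bound fails with probability at most $3^{-L^2}$. There are only $e^{O(L)}$ pairs $(z,V)$. □

### 3.2. Sparse Sets Chosen from the Seeds

There are too many sparse sets for a union bound. Instead, we attach to each member of a sparse set a short certificate of sparseness. Lemma 3.1 then handles all certificates at once.

**Lemma 3.2.** *Let $N$ be a positive integer and $\mathcal S=\{\frac1N,\frac2N,\dots,1\}^\Sigma$. For every nonempty $B\subseteq\Sigma^L$ there is a map $\sigma:\Sigma^L\to\mathcal S^L$ with two properties.*

*(a) The symbol $\sigma(x)[i]$ depends only on $x[1],\dots,x[i-1]$.*

*(b) For every $x\in B$, the type $V$ of $(x,\sigma(x))$ satisfies $H_V(X|S)\le\frac1L\ln|B|+\frac4N$.*

**Proof.** Take the law of the $i$-th letter of a uniform member of $B$, given that its prefix is $x[1]\dots x[i-1]$. If no member has this prefix, take the uniform law. Round each of the four probabilities up to a positive multiple of $1/N$, and call the resulting vector $\sigma(x)[i]$. Its entries sum to at most $1+4/N$.

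For $x\in B$, the unrounded probabilities of the letters of $x$ have product $1/|B|$. The rounded ones have at least this product. Conditional entropy is at most cross entropy, so
$$H_V(X|S)\le E_V\Big[-\ln\frac{S(X)}{\sum_uS(u)}\Big]\le\frac1L\ln|B|+\frac4N .\qquad\square$$

**Lemma 3.3.** *Let $0<\eta<q_k$. There is $\gamma>0$ with the following property. Suppose that at most $2m^{q_k-\eta}$ subsets of $\Sigma^L$, each of density at most $m^{-1+3\gamma}$, are chosen as a function of the seeds and independent coins. Then the probability that one of these sets $B$ has $W_c(B)\ge m^{-\gamma}$ is $O(m^{-\gamma})$.*

**Proof.** We may fix the coins. Choose constants in the following order.

1. Choose $\xi>0$ with $\xi\le\beta I_\infty-1$ and $K\xi\le\eta/8$.
2. Choose $N\ge16\beta/\xi$. This fixes $\mathcal S$. Put $A=4^{k+2}|\mathcal S|$.
3. Choose $\zeta>0$ so that changing a law of $(C,X,Y,S)$ by $2\zeta$ in $\ell_1$ changes each conditional entropy, and the mean of $\ln[W(X|C)\prod_aW(Y_a|C)]$, by at most $\min\{\xi/4,\eta/8\}/\beta$. This is possible by uniform continuity.
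4. Choose $0<\gamma<\min\{\xi/12,\ \eta/32,\ \beta\zeta^2/(2A^2)\}$.

Call the seeds *regular* if they satisfy Lemma 3.1 with $\mathcal Z=\Sigma\times\mathcal S$. Call a pair $(c,h)$ *normal* if the type of $(c,y(h))$ is within $\zeta$ in $\ell_1$ of the law of $(C,Y)$. By Lemma 3.1 and Hoeffding's bound, with probability $1-O(m^{-\gamma})$ the seeds are regular and the true consensus and planted alignment form a normal pair.

*Step 1: reduction to a sum.* The joint probability of given seeds, consensus $c$ and planted alignment $h$ is $4^{-km}w(c,h)$, where
$$w(c,h)=4^{(k-1)L}M^{-k}\prod_{a=1}^kW_c(y_a).$$
There are $4^{km}$ choices of seeds. So it suffices to prove, for any fixed regular seeds and any nonempty $B$ of density at most $m^{-1+3\gamma}$, that
$$\sum_{\substack{(c,h)\text{ normal}\\ W_c(B)\ge m^{-\gamma}}}w(c,h)\le m^{-q_k+\eta/2}. \tag{6}$$
A union bound over the chosen sets then contributes only $2m^{-\eta/2}$.

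*Step 2: adding a copy of $c$.* Let $\sigma$ be the map that Lemma 3.2 gives for $B$. For a triple $(c,h,x)$, let $V$ be the type of $(c,x,y(h),\sigma(x))$. Let $\widetilde V$ be obtained from $V$ by redrawing $X$ from $W(\cdot|C)$. Call the triple *good* if $(c,h)$ is normal, $x\in B$, and $\|V-\widetilde V\|_1\le\zeta$.

Fix $(c,h)$ and draw $x$ from $W_c$. For each of the $A$ cells $(v,u,b,g)$, the corresponding entry of $L(V-\widetilde V)$ is
$$\sum_{i=1}^L\mathbf 1\big[c[i]=v,\ y(h)[i]=b,\ \sigma(x)[i]=g\big]\,\big(\mathbf 1[x[i]=u]-W(u|v)\big).$$
By Lemma 3.2(a), the terms are martingale differences bounded by 1. Azuma's inequality shows that $\|V-\widetilde V\|_1>\zeta$ has probability at most $2Ae^{-\zeta^2L/(2A^2)}=o(m^{-\gamma})$. Thus each pair in (6) extends to a good triple with probability at least $m^{-\gamma}/2$. The left side of (6) is therefore at most
$$2m^\gamma\sum_{(c,h,x)\text{ good}}w(c,h)W_c(x). \tag{7}$$

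*Step 3: a good type gives a hint.* Fix the type $V$ of a good triple. Define a law $V'$ by drawing $(C,Y)$ from its true law, drawing $S$ given $(C,Y)$ as in $V$ (arbitrarily where this is undefined), and drawing $X$ from $W(\cdot|C)$. Then $\|V-V'\|_1\le2\zeta$, and $S$ is a hint under $V'$. In the rest of the proof, information quantities without a subscript refer to $V'$. By Lemma 3.2(b),
$$\beta H(X|S)\le\beta\ln4-1+3\gamma+\frac\xi4+\frac\xi4+o(1).$$
Since $X$ is uniform, $\beta I(X;S)\ge1-\xi$ for large $m$.

Let $J\subseteq[k]$ and $j=k-|J|$. The variable $S$ is also a hint for the $j$ letters $Y_{\bar J}$, and $\beta I(X;Y_{\bar J},S)\ge1-\xi$. By (4) and Lemma 2.1,
$$\beta I(C;X,Y_{\bar J},S)-(j+1)(\beta I_\infty-1)\ge f_j-K\xi\ge q_k-\frac\eta8. \tag{8}$$

*Step 4: counting the triples of type $V$.* There are at most $|B|$ choices of $x$. Given $x$, Lemma 3.1 with $z=(x,\sigma(x))$ leaves at most $m^{o(1)}G_V$ choices of $h$. There are then at most $e^{LH_V(C|X,Y,S)}$ choices of $c$.

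Let $J$ attain the maximum in $G_V$, and put $j=k-|J|$. The two entropies add up to $H_V(C,Y_J|X,Y_{\bar J},S)$. Under $V'$, this entropy is at most $H(C|X,Y_{\bar J},S)+|J|\kappa$. So the number of triples is at most $m$ to the power
$$(\beta\ln4-1+3\gamma)-(k-j)(\beta I_\infty-1)+\beta H(C|X,Y_{\bar J},S)+\frac\eta8+o(1).$$
The weight $w(c,h)W_c(x)$ of each triple is at most $m$ to the power
$$(k-1)\beta\ln4-k-(k+1)\beta\kappa+\frac\eta8+o(1).$$
The sum of these two exponents is
$$(j+1)(\beta I_\infty-1)-\beta I(C;X,Y_{\bar J},S)+3\gamma+\frac\eta4+o(1).$$
By (8), it is at most $-q_k+\frac38\eta+3\gamma+o(1)$. There are $m^{o(1)}$ types and $4\gamma<\eta/8$, so (7) is at most $m^{-q_k+\eta/2}$ for large $m$. This proves (6). □

### 3.3. Selectors and Queries

We now associate a sparse set with each selector and each query.

**Lemma 3.4.** *Let $\gamma>0$ and let $m$ be large.*

*(a) For each selector there is a set $B$ of density at most $m^{-1+3\gamma}$ such that the hit rate is at most $m^{-\gamma}+W_c(B)$ for every $c$.*

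*(b) For each query $\phi$ there is a set $B$ of density at most $m^{-1+3\gamma}$ such that $|E_{\mathcal P_c}\phi-E_{\mathcal U}\phi|\le m^{-\gamma}+W_c(B)$ for every $c$.*

**Proof.** In both cases we write the quantity as $\sum_xW_c(x)\psi(x)$ with $|\psi|\le1$, and take $B=\{x:|\psi(x)|>m^{-\gamma}\}$. It remains to bound the density.

(a) Let $\psi(x)$ be the probability of a hit when the planted copy is $x$. If $x$ is uniform, the sequence is independent of the planted position. Hence $\psi$ has mean $1/M$, and $B$ has density at most $m^\gamma/M$.

(b) Let $\psi_\ell(x)=E_{\mathcal U}[\phi\mid\text{window }\ell\text{ equals }x]-E_{\mathcal U}\phi$, and let $\psi=\frac1M\sum_\ell\psi_\ell$. Windows whose positions are congruent modulo $L$ are independent under $\mathcal U$. The corresponding $\psi_\ell$ are therefore projections of $\phi$ onto mutually orthogonal spaces of centered functions. By Bessel's inequality, their second moments sum to at most $\operatorname{Var}_{\mathcal U}\phi\le1$. For uniform $x$ we get
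$$E\psi^2\le\frac1M\sum_\ell E\psi_\ell^2\le\frac LM .$$
So $B$ has density at most $Lm^{2\gamma}/M$. □

Lemmas 3.3 and 3.4 give the lower bound.

**Theorem 3.1.** *Fix $\epsilon,\beta,k$ satisfying (1), and let $0<\eta<q_k$. There is $\gamma>0$ such that the following hold.*

*(a) Let at most $m^{q_k-\eta}$ selectors be computed from the seeds and independent coins. With probability $1-O(m^{-\gamma})$, all of them have hit rate at most $2m^{-\gamma}$.*

*(b) Let a $k$-seeded algorithm with tolerance $\tau\ge2m^{-\gamma}$ make at most $m^{q_k-\eta}$ queries and output at most $m^{q_k-\eta}$ candidates. For suitable legal answers, $c$ is among the candidates with probability $O(m^{-\gamma})$.*

**Proof.** Part (a) follows by applying Lemma 3.3 to the sets of Lemma 3.4(a).

For (b), answer $E_{\mathcal U}\phi$ whenever this is legal, and answer $E_{\mathcal P_c}\phi$ otherwise. Consider the auxiliary run in which every answer is $E_{\mathcal U}\phi$, cut off at the stated budgets. Its queries and candidates depend only on the seeds and coins. Take the set of Lemma 3.4(b) for each query, and the set $B(t)$ for each candidate $t$.

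By Lemma 3.3, with probability $1-O(m^{-\gamma})$ all these sets have $W_c$-measure below $m^{-\gamma}$. In that event all auxiliary answers are legal, so the real run equals the auxiliary run. By (2), no candidate equals $c$. □

By a union bound, the theorem also rules out success in any of $m^{o(1)}$ separate rounds, each using its own $k$ seeds. An algorithm that combines the seeds of $r$ rounds is $rk$-seeded.

## 4. ALGORITHMS

### 4.1. Pooled Voting Algorithm

The algorithm makes three changes to Selecting $k$ Voting. It discards alignments that do not look planted. It extends each remaining alignment by random guesses of a hint, as in the covering arguments of source coding [16]. Finally, it lets many patterns share one vote, as in group testing [19].

Fix $\eta>0$. By Lemma 2.1(c), there is a hint $S$ with
$$\beta I(X;Y,S)>1,\qquad F_k(S)\le q_k+\eta/4 .$$
If $\beta I_k>1$, we take $S$ constant, which is optimal by (3). We write $P$ for the joint law of $(C,X,Y,S)$ and for its products over columns.

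Call a tuple of strings *typical* if its type is within $L^{-1/3}$ in $\ell_1$ of the law of the corresponding variables and has no mass outside the support of that law. Independent columns drawn from that law are typical with probability $1-o(1)$, and sub-tuples of typical tuples are typical. On typical tuples, each conditional probability is $e^{-LH+o(L)}$, where $H$ is the corresponding conditional entropy.

A *pattern* is a pair $(y,\sigma)$, where $y$ consists of $k$ windows and $\sigma$ is a string of $L$ values of $S$. It *matches* a window $x$ if $(x,y,\sigma)$ is typical. The algorithm is shown in Fig. 1.

> **Algorithm 1**
>
> **Input:** the seeds, and queries with tolerance $\epsilon/3$.
> **Output:** a motif consensus of length $L$.
>
> 1. For each alignment $h$ with $y(h)$ typical, draw $\lceil m^{\beta I(C;S|Y)+\eta/4}\rceil$ independent strings $\sigma$ from $P(\sigma|y(h))$. Each gives a pattern $(y(h),\sigma)$.
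> 2. Place each pattern, independently and uniformly, in one of $\lceil m^{q_k+3\eta/4}\rceil$ pools.
> 3. For each pool, column $i$ and letter $u$, query the probability that a sequence has a window $x$ with $x[i]=u$ that is matched by a pattern in the pool. Let $t[i]$ be a letter with the largest answer. This gives one candidate $t$ per pool.
> 4. For each candidate $t$ and column $i$, query the probability that a sequence has a window $x\in B(t)$ with $x[i]=t[i]$. Output a candidate whose $L$ answers all exceed $\frac14+\frac\epsilon2$.

Fig. 1. Pooled Voting algorithm.

We first show that a correctly guessed pattern finds the planted window. Windows that overlap it need some care.

**Lemma 4.1.** *Let $(c,y,\sigma)$ have independent columns distributed as $(C,Y,S)$, and let $s$ be a fresh sequence from $\mathcal P_c$. With probability $1-o(1)$, the pattern $(y,\sigma)$ matches the planted window of $s$ and no other window.*

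**Proof.** The planted window is matched with probability $1-o(1)$ by typicality. Condition on the planted position, and let $x$ be the window at offset $d>0$ from it. The letter $x[i]$ is either a background letter or a mutated copy of $c[i+d]$. The letters $x[1],\dots,x[i-1]$ and the first $i$ columns of $(y,\sigma)$ involve only columns of $c$ before $i+d$. Given these, $x[i]$ is uniform. Hence
$$\Lambda=\prod_{i=1}^L4P\big(x[i]\,\big|\,y[i],\sigma[i]\big)$$
has mean 1. For $d<0$, the same holds by reading the columns from right to left.

A match forces $\Lambda\ge m^{\beta I(X;Y,S)-o(1)}$. Since $\beta I(X;Y,S)>1$, Markov's inequality and a union bound over the windows finish the proof. □

**Lemma 4.2.** *With probability $1-o(1)$ there is a pool with the following property. In a fresh sequence, with probability $1-o(1)$, its patterns match the planted window and no other window.*

**Proof.** Let $\theta=o(1)$ be the failure probability in Lemma 4.1. Call $(c,y,\sigma)$ *useful* if it is typical and its conditional failure probability is at most $\sqrt\theta$. Under $P$, a triple is useful with probability $1-o(1)$.

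Let $y$ consist of the planted copies in the seeds. With probability $1-o(1)$, the useful strings $\sigma$ have mass at least $\frac12$ under $P(\sigma|c,y)$. Then $y$ is typical, and these strings have mass at least $m^{-\beta I(C;S|Y)-o(1)}$ under $P(\sigma|y)$. So with probability $1-o(1)$, Step 1 draws a useful pattern for the planted alignment. Fix the first one.

Next we count all patterns that match some window of a fresh sequence $s$. Put $g=\sum_{i=0}^k(1-\beta I_i)$. Apply Lemma 3.1 to the $k+1$ sequences $s_1,\dots,s_k,s$, with a one-letter alphabet $\mathcal Z$. With probability $1-o(1)$, the number of pairs consisting of an alignment $h$ and a window $x$ of $s$ with $(x,y(h))$ typical is at most $m$ to the power
$$\max_{0\le j\le k+1}\ \sum_{i=j}^k(1-\beta I_i)+o(1)=\max\{0,g\}+o(1).$$
The equality holds because the terms $1-\beta I_i$ are nonincreasing.

For each such pair, a string drawn from $P(\sigma|y(h))$ gives a match with probability at most
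$$e^{LH(S|X,Y)-LH(S|Y)+o(L)}=m^{-\beta I(X;S|Y)+o(1)} .$$
By (5), given such sequences, the expected number of matching patterns is at most $m$ to the power
$$\max\{0,g\}+\beta I(C;S|X,Y)+\eta/4+o(1).$$
If $\beta I_k>1$, then $S$ is constant and the first two terms sum to $q_k$. Otherwise $g>0$ and they sum to $F_k(S)\le q_k+\eta/4$. By Markov's inequality, with probability $1-o(1)$ at most $m^{q_k+2\eta/3}$ patterns match a window of $s$.

The pools are assigned independently of everything above. So the probability that another matching pattern shares a pool with the useful one is at most $m^{-\eta/12}+o(1)$. Thus this pool matches exactly the planted window with overall probability $1-o(1)$. Applying Markov's inequality to its conditional failure probability gives the lemma. □

The last step must reject every wrong candidate, including shifts of $c$.

**Lemma 4.3.** *With probability $1-o(1)$ over $c$, the following holds uniformly in $t\in\Sigma^L$. If $t=c$, all $L$ probabilities in Step 4 are at least $\frac14+\epsilon-o(1)$. If $t\ne c$, one of them is at most $\frac14+o(1)$.*

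**Proof.** For $t=c$, consider the planted window and use (2).

For $0<d<L$, the number of $i$ with $c[i]=c[i+d]$ is binomial with parameters $L-d$ and $\frac14$. With probability $1-o(1)$, all these numbers are below $L/2$. Fix such a $c$, and let $t\ne c$.

For $|d|<L$, let $a_d$ count the $i$ with $i,i+d\in[L]$ and $t[i]=c[i+d]$. At most one offset has $a_d\ge3L/4$, because two such offsets would make $c$ agree with a shift of itself in $L/2$ places.

If $a_d<3L/4$, the window at offset $d$ from the planted one agrees with $t$ in at most $(\frac14+\frac34\epsilon)L$ places on average. By Hoeffding's bound, it lies in $B(t)$ with probability at most $e^{-\epsilon^2L/32}$. By (2), the windows disjoint from the planted one contribute $o(1)$ in total.

So, up to probability $o(1)$, only the window at the exceptional offset $d$, if there is one, can lie in $B(t)$. Since $t\ne c$, some $i\in[L]$ has $i+d\notin[L]$ or $t[i]\ne c[i+d]$. That window has the letter $t[i]$ in place $i$ with probability at most $\frac14$. □

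**Theorem 4.1.** *Fix $\epsilon,\beta,k$ satisfying (1), and let $\eta>0$. For large $m$, Algorithm 1 makes at most $m^{q_k+\eta}$ queries of tolerance $\epsilon/3$. With probability $1-o(1)$, it outputs $c$ for all legal answers. Its pools also give at most $m^{q_k+\eta}$ selectors, computed from the seeds and coins, and with probability $1-o(1)$ one of them has hit rate $1-o(1)$.*

**Proof.** There are $5L$ queries per pool. For the pool of Lemma 4.2, the probabilities in Step 3 are $W(u|c[i])+o(1)$. The correct letter leads by $\frac43\epsilon-o(1)$, which is more than twice the tolerance. So $c$ is a candidate. By Lemma 4.3, Step 4 accepts $c$ and nothing else. The selector of a pool returns the first matched window, or position 1 if there is none. □

The algorithm can be run on an ordinary input of $O(\ln m)$ sequences. Given the seeds and coins, all its possible queries belong to a fixed family of size $m^{O(1)}$. By Hoeffding's bound, averages over the other sequences are legal answers to all of them with probability $1-o(1)$.

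### 4.2. Selecting One Voting Algorithm

A round of Selecting One Voting [2] uses each window of one seed as a starting pattern and keeps the results of the votes as candidates. Its motif length threshold is the best possible for this number of patterns.

**Theorem 4.2.** *Fix $\epsilon$ and $\beta$ satisfying (1).*

*(a) If $\beta I_1>1$ and $n/\ln L\to\infty$, then the candidates of one round of Selecting One Voting include $c$ with probability $1-o(1)$.*

*(b) If $\beta I_1<1$, then a 1-seeded algorithm with tolerance $m^{-o(1)}$ and at most $m^{1+o(1)}$ queries and candidates includes $c$ with probability $o(1)$, for suitable legal answers. Also, with probability $1-o(1)$, any list of $m^{1+o(1)}$ selectors computed from one seed has all hit rates $m^{-\Omega(1)}$.*

**Proof.** (a) Choose $a\in(\frac14,\frac14+\frac43\epsilon^2)$ with $\beta D(a\|\frac14)>1$. Let $t$ be the planted copy in the seed. In another sequence, the planted window agrees with $t$ in more than $aL$ places with probability $1-o(1)$. By the argument of Lemma 4.1, the agreement of any other window with $t$ is binomial with parameters $L$ and $\frac14$. The probability that one of them reaches $aL$ is at most $me^{-LD(a\|1/4)}=o(1)$.

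So, with probability $1-o(1)$ over $(c,t)$, the pattern $t$ has hit rate $1-o(1)$. Given such a pair, the other $n-1$ sequences vote independently. Each votes for $u$ in column $i$ with probability $W(u|c[i])+o(1)$. Hoeffding's bound and a union bound over the $4L$ counts show that the vote returns $c$.

(b) By (3), $q_1\ge2-\beta I_1>1$. Apply Theorem 3.1. □

## 5. WEAK MOTIFS

We now evaluate $q_k$ for small $\epsilon$. The limit $m\to\infty$ has already been taken, and in this section $o(1)$ refers to $\epsilon\to0$. Let $U$ be the uniform law on $\Sigma$, let $\|\cdot\|$ be the Euclidean norm, and put $\lambda=4\epsilon/3$.

We use a theorem of Ellis and Wang [20]. For $q\ge3$ and $0<b\le\frac{2(q-1)}{q-2}\ln(q-1)$, the uniform law maximizes $\frac b2\|\nu\|^2+H(\nu)$ among laws $\nu$ on $q$ letters. For $q=4$ and $b=3\ln3$, this says that
$$D(\nu\|U)\ge\tfrac32\ln3\cdot\|\nu-U\|^2. \tag{9}$$

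**Lemma 5.1.** *Fix $k$. Then $I_k=(\frac{128}{27}k+o(1))\epsilon^4$. Uniformly over hints,*
$$I(C;S|Y)\ge\Big(\frac{27\ln3}{64}-o(1)\Big)\epsilon^{-2}\,I(X;S|Y).$$

**Proof.** Mutation sends a law $\nu$ to $\nu W=U+\lambda(\nu-U)$. By Taylor's formula, uniformly in $\nu$ and $\pi$,
$$D(\nu W\|\pi W)=(2+o(1))\lambda^2\|\nu-\pi\|^2. \tag{10}$$
Let $\pi$ be the law of $C$ given $Y$. If the letter $u$ occurs $N_u$ times in $Y$, then $\pi(u)=\frac14+\lambda(N_u-\frac k4)+O(\lambda^2)$. Hence $E\|\pi-U\|^2=(\frac34k+o(1))\lambda^2$. By (10),
$$I_k=E\,D(\pi W\|U)=(\tfrac32k+o(1))\lambda^4,$$
which is the first claim.

Next, as $\pi\to U$, we have $D(\nu\|\pi)\ge(\frac32\ln3-o(1))\|\nu-\pi\|^2$ uniformly in $\nu$. Otherwise, take a violating sequence along which $\nu$ converges. A limit other than $U$ contradicts (9). If the limit is $U$, then $D(\nu\|\pi)/\|\nu-\pi\|^2$ tends to 2, which exceeds $\frac32\ln3$.

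Now let $\nu$ be the law of $C$ given $(Y,S)$. Then $I(C;S|Y)=E\,D(\nu\|\pi)$ and $I(X;S|Y)=E\,D(\nu W\|\pi W)$. By (10), the first is at least $(\frac34\ln3-o(1))\lambda^{-2}$ times the second. □

**Theorem 5.1.** *Fix $k\ge0$ and $\rho>0$, put $\beta=\dfrac{27\rho}{128\,\epsilon^4}$, and let $\epsilon\to0$.*

*(a) If $k\rho>1$, then $q_k\to(k+1)\max\{0,\,1-k\rho/2\}$.*

*(b) If $k\rho<1$, then $q_k=(1+o(1))\,\dfrac{27\ln3}{64}\cdot\dfrac{1-k\rho}{\epsilon^2}$.*

**Proof.** By (10), $I_\infty$ has order $\epsilon^2$, so (1) holds for small $\epsilon$. By Lemma 5.1, $\beta I_j\to j\rho$. Hence the sum in (3) tends to $(k+1)(1-k\rho/2)$. If $k\rho>1$, the constant hint is adequate, and (a) follows.

Suppose $k\rho<1$. A hint is adequate exactly when $\beta I(X;S|Y)\ge1-\beta I_k$, and the right side tends to $1-k\rho$. So (5) and Lemma 5.1 give the lower bound in (b).

For the upper bound, let $S$ be blank with probability $1-p$. Otherwise, let it equal $C$ with probability $\frac34$ and each other letter with probability $\frac1{12}$, using independent coins. The law $\nu=(\frac34,\frac1{12},\frac1{12},\frac1{12})$ has $D(\nu\|U)=\frac12\ln3$ and $\|\nu-U\|^2=\frac13$. Therefore
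$$I(C;S|Y)=p\big(\tfrac12\ln3+o(1)\big),\qquad I(X;S|Y)=p\big(\tfrac23+o(1)\big)\lambda^2 .$$
Choose $p$, of order $\epsilon^2$, so that $\beta I(X;S|Y)=1-\beta I_k$. Then (3) and (5) give the matching upper bound. □

Table 1 lists some values. When $\rho=0.4$, two seeds require an exponent that grows without bound as $\epsilon\to0$, while three seeds require only about $1.6$.

Table 1. Leading term of $q_k$ as $\epsilon\to0$, from Theorem 5.1 (coefficients rounded).

| | $\rho=0.4$ | $\rho=0.6$ | $\rho=1.2$ |
|---|---|---|---|
| $k=0$ | $0.463/\epsilon^2$ | $0.463/\epsilon^2$ | $0.463/\epsilon^2$ |
| $k=1$ | $0.278/\epsilon^2$ | $0.185/\epsilon^2$ | $0.8$ |
| $k=2$ | $0.093/\epsilon^2$ | $1.2$ | $0$ |
| $k=3$ | $1.6$ | $0.4$ | $0$ |

The length condition of Ref. 2 corresponds to $\rho=\frac{16}3(\epsilon/\delta)^2$, while the threshold in Theorem 5.1 is $\rho=1/k$. For $k=1$, the ratio is $16/3$. For $k=3$, the value used in the experiments of Ref. 2, we have $\delta\sim\frac54\epsilon$ and the ratio tends to $256/25$. As $\epsilon\to0$, these are exactly the factors by which the motif length can be reduced for 1-seeded and 3-seeded algorithms with tolerance $m^{-o(1)}$ and a query exponent that does not depend on $\epsilon$.

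## 6. CONCLUSION

We determined the exponent of the number of statistical queries needed to find a planted motif from $k$ seed sequences, for fixed parameters satisfying (1) and tolerance between $m^{-o(1)}$ and $\epsilon/3$. The three classical approaches appear in one formula. The case $k=0$ is pattern-driven. When $\beta I_k>1$, no hint is needed and a sample-driven algorithm is optimal. When $\beta I_k<1$, the optimal algorithm extends the sampled patterns by guessing. For weak motifs, this guessing has an exponent of order $\epsilon^{-2}$, which explains the factor $\epsilon^{-4}$ in the analysis of voting.

The results are asymptotic and do not predict performance on small benchmark instances. They also leave the computation on the seeds uncounted. Finding the exponent for polynomially small tolerance, which corresponds to polynomially many input sequences, remains open.
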